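# A short proof of the honest length frontier for transported complier effects

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSmith [2026] determined the minimax expected length of uniformly honest confidence intervals for a transported complier effect. The experiment has $n$ source records, $n$ target covariates, a scalar covariate and bounded outcomes. The densities, propensity and arm means are unknown and Hölder with exponent $1/8$. Under fixed density envelopes, overlap, instrument validity, monotonicity and two transport equalities, the length has order $\min\{1,n^{-1/3}/a\}$ for $n\ge256$ and first-stage floors $0<a\le1/4$. We give a short, self-contained proof. The upper bound uses a new post-stratified estimator, corrected by counting pairs of records that share a small bin. It needs no pilot estimate, density estimate or Taylor expansion. The lower bound uses one-sided noncompliance, which removes treatment receipt from the likelihood ratio. All constants are explicit. A separate short argument recovers the same guarantees for the particular interval named in the original theorem.

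## 1 Introduction

A transported complier effect is a ratio of two contrasts, each learned in a source population and averaged over a target population. Its precision depends on how well the contrasts can be estimated and on the size of the denominator, the target complier share. For the equal-size, scalar-covariate, $1/8$-Hölder model recalled in Section 3, CausalSmith [2026, Theorem 1] proves
$$
\mathcal L_n(a)\asymp\min\{1,n^{-1/3}/a\},\qquad n\ge256,\quad 0<a\le1/4 .
$$
Here $\mathcal L_n(a)$ is the minimax expected length over laws with complier share in $[a,1/4]$, among intervals that cover throughout the model. One interval sequence attains this order for all $a$. This paper gives a simpler proof under the same hypotheses.

The main difficulty is to estimate each contrast with error $n^{-1/3}$. As a functional of observable densities, a contrast has an unknown source density in its denominator. The original proof expands this functional to third order around a clipped pilot for seven densities. It then controls eighth moments of the pilot, a fourth-order remainder, and the projection errors and variances of three corrections at three resolutions.

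We avoid the denominator by conditioning. Take $N\asymp n^{1/9}$ and cut the covariate domain into $N^8$ strata. After a stratum is rescaled to unit length, both conditional covariate densities equal $1+O(1/N)$ and the regression function varies by $O(1/N)$. A source response therefore estimates the target mean in its stratum with bias $O(N^{-2})$. A count of close pairs estimates that bias, and treating the conditional source density as exactly one costs only $O(N^{-3})=O(n^{-1/3})$. The analysis within a stratum consists of one integral identity and the second moment of a pair count (Lemma 2).

The lower bound also simplifies. We leave both covariate distributions uniform, use no always-takers, and make observed receipt independent of the outcome given encouragement and the covariate. The likelihood ratio then involves only the covariate and two random signs.

The frontier, finite-sample honesty and the law-specific length bound follow from these arguments alone. The original theorem also names a particular interval, built from its cubic estimator. To recover that statement literally, Appendix C treats this interval too, with its original calibration constant. That appendix condenses the original line of argument, and the rest of the proof does not depend on it.

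Section 2 credits the ingredients. Section 3 gives the model, Section 4 states the estimator and theorem, and Section 5 discusses scope. Appendices A and B contain the upper- and lower-bound lemmas, and Appendix D completes the proofs.

## 2 Related work

The model, the criterion and the frontier are due to CausalSmith [2026]. We keep its overall plan: estimate the two contrasts, invert an affine score, and compare a center law with a continuum of sign mixtures whose complier share is $\max\{a,n^{-1/3}\}$. The estimator and the lower family used here are different. No lemma of that paper is assumed.

Identification of complier effects goes back to Imbens and Angrist [1994]. A transported version for a covariate-only target sample is given by Chen and Huang [2025]. Score inversion is the method of Anderson and Rubin [1949] and Fieller [1954].

The exponent $1/3$ is the value at $\beta=1/8$ of the exponent $4\beta/(1+4\beta)$ for rough integral functionals [Bickel and Ritov, 1988; Birgé and Massart, 1995]. Robins et al. [2008, 2017] develop higher-order influence functions for missing-data and causal functionals, and Zeng et al. [2025] give quadratic estimators and lower bounds for transport functionals. Our correction is a local version of their second-order projection term. In particular, using more bins than observations, and writing the projection error as a product of two approximation errors, are ideas from this literature.

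Post-stratification is classical [Cochran, 1968]. Close pairs are used for variance estimation by Shen et al. [2020]. The closest constructions to ours in form are the two-scale estimators of Dobriban et al. [2026] for a regression variance and of Hou and Li [2026] for a conditional treatment effect. Both combine a very close pair with other points from a larger neighborhood, without estimating the design density. Here the larger neighborhood serves to normalize the source and target densities and to center the response.

Perturbing a propensity and an outcome regression with common random signs follows Robins et al. [2009]. The second-moment calculation for the mixture is standard [Ingster and Suslina, 2003], and the passage from inclusion probabilities to expected length is Pratt's [1961] identity.

## 3 Model and inference criterion

Fix $0<\alpha<1$, $0<c_f<1<C_f$ and $L>1$. For a function on $[0,1]$, write
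$$
[g]=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^{1/8}} .
$$
For a random variable, $\|\cdot\|_k$ is the $L^k$ norm. Lebesgue measure is $\lambda$, and unmarked integrals are over $[0,1]$. Equal partitions of $[0,1]$ use left-closed intervals, the last of which also contains $1$.

### 3.1 Variables and samples

A full-data record is $(S,X,D(0),D(1),Y(0),Y(1))$. The indicator $S$ is $1$ in the source and $0$ in the target. The covariate $X$ and potential outcomes $Y(d)$ lie in $[0,1]$, and the potential receipts $D(z)$ are binary. Let $C=1\{D(1)>D(0)\}$ indicate compliers. Source units also receive a binary encouragement $Z$.

**Assumption 1 (Sampling).** The data are $n$ i.i.d. source records $(X,Z,D,Y)$ and, independently, $n$ i.i.d. target covariates.

### 3.2 Regularity, instrument and transport restrictions

Let $f_S,f_T$ be the source and target covariate densities. In the source, put $e(x)=P(Z=1\mid X=x)$ and $m_{Az}(x)=E[A\mid X=x,Z=z]$ for $A\in\{Y,D\}$ and $z\in\{0,1\}$.

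**Assumption 2 (Envelopes and smoothness).** On $[0,1]$,
$$
c_f\le f_S,f_T\le C_f,\qquad \tfrac14\le e\le\tfrac34,\qquad 0\le m_{Az}\le1 .
$$
Each of these seven functions has supremum norm at most $L$ and seminorm $[\,\cdot\,]$ at most $L$.

**Assumption 3 (Valid monotone instrument).** In the source, $D=D(Z)$ and $Y=Y(D)$, encouragement affects the outcome only through receipt, and $Z$ is independent of $(D(0),D(1),Y(0),Y(1))$ given $X$. In both populations, $D(1)\ge D(0)$ almost surely.

**Assumption 4 (Transport and relevance).** For target-almost every $x$, each of
$$
E[C\mid X=x,S=s],\qquad E[(Y(1)-Y(0))C\mid X=x,S=s]
$$
takes the same value at $s=0$ and $s=1$. Moreover, $\mu=P(C=1\mid S=0)>0$.

These four assumptions group Assumptions 1–18 of CausalSmith [2026]. The estimand is
$$
\theta=E[Y(1)-Y(0)\mid C=1,S=0]\in\Theta=[-1,1].
$$
The transported arm means and contrasts are
$$
\psi_{Az}=\int f_T\,m_{Az},\qquad T_A=\psi_{A1}-\psi_{A0}.
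$$
Lemma 1 shows that $T_D=\mu$ and $T_Y=\mu\theta$. We also use the source arm densities $q_1=f_Se$ and $q_0=f_S(1-e)$. By Assumption 2,
$$
c_f/4\le q_z\le 3C_f/4,\qquad [q_z]\le(1+C_f)L. \tag{1}
$$

### 3.3 Honesty and expected length

**Definition 1 (Model and strength slices).** The class $\mathcal M_n$ consists of the laws satisfying Assumptions 1–4. For $0<a\le1/4$, let $\mathcal M_n(a)=\{P\in\mathcal M_n:a\le\mu(P)\le1/4\}$.

**Definition 2 (Honest sets and the length frontier).** A data-dependent set $C_n\subseteq\Theta$ with measurable graph is *honest* if $P(\theta(P)\in C_n)\ge1-\alpha$ for all $P\in\mathcal M_n$. Let $\mathcal H_n$ be the class of honest sets whose values are intervals, and put
$$
\mathcal L_n(a)=\inf_{C_n\in\mathcal H_n}\ \sup_{P\in\mathcal M_n(a)}E_P\,\lambda(C_n).
$$

## 4 Main result and a stratified interval

### 4.1 Stratification and the pair correction

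Set
$$
N=\big\lfloor(c_fn/64)^{1/9}\big\rfloor,\qquad H=8C_fL/c_f .
$$
If $N\ge1$, divide $[0,1]$ into $N^8$ equal *strata*, and each stratum into $N^4$ equal *bins*. Write $x\sim y$ when $x$ and $y$ share a bin.

**Algorithm 1 (Stratified estimator).** For each response $A\in\{Y,D\}$ and arm $z$:

1. Let $\mathcal E_z$ be the event that $N\ge1$ and every stratum contains at least $2N+1$ source records with $Z=z$ and at least $N$ target records. Outside $\mathcal E_z$, set $\widehat\psi_{Az}=0$.

2. On $\mathcal E_z$, take in each stratum $B$ the first $2N+1$ such source records, $(X_i,A_i)_{i=0}^{2N}$, and the first $N$ target covariates, $(X'_j)_{j=1}^N$, in order of sample index. Compute
$$
U_B=A_0+N^2\sum_{i,j=1}^N(A_i-A_0)\big(1\{X_i\sim X'_j\}-1\{X_i\sim X_{N+j}\}\big). \tag{2}
$$

3. On $\mathcal E_z$, set $\widehat\psi_{Az}=\sum_B\widehat w_BU_B$, where $\widehat w_B$ is the fraction of the target sample in $B$.

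Output $\widehat T_A=\widehat\psi_{A1}-\widehat\psi_{A0}$.

In (2), a source response gains weight for each nearby target point and loses weight for each nearby source comparison point. Lemma 3 shows that $\|\widehat T_A-T_A\|_2\le64H^4n^{-1/3}$ throughout the model.

### 4.2 Score inversion and the frontier

**Definition 3 (Score intervals).** Given estimators $\widehat T_Y,\widehat T_D$ and a constant $\Gamma>0$, the *score interval* is
$$
\big\{t\in\Theta:\ |\widehat T_Y-t\widehat T_D|\le2\Gamma\alpha^{-1/2}n^{-1/3}\big\},
$$
replaced by $\{0\}$ when empty. The *stratified interval* uses Algorithm 1 and $\Gamma=64H^4$. The *cubic interval* is that of CausalSmith [2026, Definition 9]. It equals $\Theta$ for $n<256$. Otherwise it uses the estimator and the constant $\Gamma=\sqrt{2C_{\rm mse}}$ described in Appendix C.

**Theorem 1 (Sharp length frontier).** *Fix $0<\alpha<1$, $0<c_f<1<C_f$ and $L>1$. Let $I_n$ be the stratified interval or the cubic interval. There are constants $0<c_0<C_0<\infty$, depending only on $(\alpha,c_f,C_f,L)$, with the following properties.*

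- **(Honesty.)** *$I_n\in\mathcal H_n$ for every $n\ge1$.*
- **(Law-specific length.)** *For $n\ge256$ and $P\in\mathcal M_n$,*
$$
E_P\,\lambda(I_n)\le C_0\min\{1,n^{-1/3}/\mu(P)\}.
$$
- **(Frontier.)** *For $n\ge256$ and $0<a\le1/4$,*
$$
c_0\min\{1,n^{-1/3}/a\}\le\mathcal L_n(a)\le C_0\min\{1,n^{-1/3}/a\}.
$$

*One may take $c_0=(1-\alpha)^2/75$ and, for the stratified interval, $C_0=384H^4/\sqrt\alpha$.*

## 5 Discussion and limitations

Three errors of order $N^{-3}$ determine the two scales in Algorithm 1. Treating the conditional source density as one leaves a product of three within-stratum oscillations, each $O(N^{-1})$. Matching by bins leaves a product of two within-bin oscillations, each $O(N^{-3/2})$. Finally, $U_B$ has standard deviation $O(N)$, which averaging over $N^8$ strata reduces to $O(N^{-3})$. No individual stratum needs to be estimated accurately, and this is why a crude moment bound suffices.

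The estimator is designed for the proof. It discards records and is identically zero when $n<64/c_f$. For $c_f=0.9$, $C_f=1.1$, $L=1.01$ and $\alpha=0.05$, its score tolerance is about $5.4\times10^6\,n^{-1/3}$, compared with the value $4.31\times10^{14}\,n^{-1/3}$ reported for the cubic interval. Both are too conservative for practical use.

The result concerns a scalar covariate, exponent $1/8$ and equal sample sizes. We do not address the unequal-sample question of CausalSmith [2026, Remark 1]. That paper reports a Lean verification; the proofs here have not been machine-checked.

# Appendices

## A Identification and the upper bound

### A.1 Identification

**Lemma 1 (Transported contrasts).** *For $P\in\mathcal M_n$, we have $T_D=\mu$ and $T_Y=\mu\theta$.*

*Proof.* Both covariate densities are positive, so source-null and target-null sets coincide. By Assumption 3, for almost every $x$,
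$$
m_{Dz}(x)=E[D(z)\mid X=x,S=1],\qquad m_{Yz}(x)=E[Y(D(z))\mid X=x,S=1].
$$
Monotonicity gives $D(1)-D(0)=C$ and $Y(D(1))-Y(D(0))=(Y(1)-Y(0))C$. Subtract the two arms, replace $S=1$ by $S=0$ using Assumption 4, and integrate against $f_T$. ∎

### A.2 A single stratum

Fix $P\in\mathcal M_n$, a response $A$ and an arm $z$. For a stratum $B$, put
$$
w_B=\int_Bf_T,\qquad \psi_B=\frac1{w_B}\int_Bf_T\,m_{Az}.
$$

**Lemma 2 (Bias and second moment).** *Let $N\ge1$. Suppose the records in (2) are independent, the source records are drawn given $\{X\in B,Z=z\}$, and the target covariates are drawn given $\{X\in B\}$. Then*
$$
|EU_B-\psi_B|\le6H^3N^{-3},\qquad \|U_B\|_2\le4HN .
$$

*Proof.* **1. Rescaling.** Map $B$ affinely onto the unit interval, so that bins have length $N^{-4}$. Let $p$ and $q$ be the resulting conditional target and source densities, and let $m$ be the rescaled $m_{Az}$. Rescaling multiplies seminorms by $(N^{-8})^{1/8}=1/N$. Conditioning divides $f_T$ and $q_z$ by their averages over $B$, which are at least $c_f/4$. Hence Assumption 2 and (1) give
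$$
p,q\le H,\qquad [p],[q],[m]\le H/N .
$$
Put $\bar m=\int qm$, $g=m-\bar m$ and $\varphi=p-q$. A function on $[0,1]$ differs from any weighted average of its values by at most its seminorm. Since $\int p=\int q=1$ and $|g|\le1$,
$$
|q-1|,\,|g|\le H/N,\qquad |\varphi|,\,[\varphi]\le2H/N,\qquad [qg]\le2H^2/N. \tag{3}
$$

**2. Bias.** Let $\Pi$ replace a function by its average on each bin. For fixed $x$, the variable $1\{x\sim X'_j\}-1\{x\sim X_{N+j}\}$ has mean $N^{-4}(\Pi\varphi)(x)$. Also $E[A_i-A_0\mid X_i]=g(X_i)$ for $i\ge1$. Independence and $\int qg=0$ therefore give
$$
EU_B=\bar m+\int qg\,\Pi\varphi,\qquad \psi_B=\int pm=\bar m+\int g\varphi .
$$
Subtracting, and using that $\varphi-\Pi\varphi$ integrates to zero on each bin,
$$
EU_B-\psi_B=\int(q-1)\,g\,\varphi-\int\big(qg-\Pi(qg)\big)\big(\varphi-\Pi\varphi\big). \tag{4}
$$
By (3), the first integral is at most $2H^3N^{-3}$ in absolute value. Every function $v$ satisfies $|v-\Pi v|\le[v]N^{-1/2}$, so the second is at most $4H^3N^{-3}$ in absolute value.

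**3. Second moment.** Let $V=\sum_{i,j=1}^N1\{X_i\sim X'_j\}$. Every bin has probability at most $\kappa=HN^{-4}$ under both $p$ and $q$. A given pair thus shares a bin with probability at most $\kappa$. Two distinct pairs both do so with probability at most $\kappa^2$, because the second pair contains a point that is not in the first. Hence
$$
EV^2\le N^2\kappa+N^4\kappa^2\le2H^2N^{-2}.
$$
The same bound holds for $V'=\sum_{i,j=1}^N1\{X_i\sim X_{N+j}\}$. Since $|U_B|\le1+N^2(V+V')$, we obtain $\|U_B\|_2\le1+2\sqrt2HN\le4HN$. ∎

### A.3 Averaging over strata

**Lemma 3 (Uniform mean-square bound).** *For every $n\ge1$, $P\in\mathcal M_n$ and $A\in\{Y,D\}$, Algorithm 1 satisfies*
$$
\|\widehat T_A-T_A\|_2\le64H^4n^{-1/3}.
$$

*Proof.* It suffices to show $\|\widehat\psi_{Az}-\psi_{Az}\|_2\le32H^4n^{-1/3}$ for each $z$. Note that $H\ge8$ and $c_f^{-1/3}\le H/8$. If $N=0$, the error is at most $1<4(c_fn)^{-1/3}\le Hn^{-1/3}$. Assume therefore that $N\ge1$, so that $c_fn\ge64N^9$.

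The variable $\psi^*=\sum_B\widehat w_B\psi_B$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $\psi_{Az}$. Thus $\|\psi^*-\psi_{Az}\|_2\le n^{-1/2}\le N^{-3}$.

Now condition on the stratum of every record and the arm of every source record. These labels determine $\mathcal E_z$, the weights $\widehat w_B$ and the selected indices. Given the labels, the records remain independent, each with its law conditioned on its own label. On $\mathcal E_z$, the $U_B$ are therefore conditionally independent and satisfy Lemma 2. Outside $\mathcal E_z$, we have $|\widehat\psi_{Az}-\psi^*|\le1$. Adding conditional squared bias and variance gives
$$
E(\widehat\psi_{Az}-\psi^*)^2\le36H^6N^{-6}+16H^2N^2\,E\sum_B\widehat w_B^2+P(\mathcal E_z^c). \tag{5}
$$

Since $n\widehat w_B$ is binomial and $w_B\le C_fN^{-8}$,
$$
E\sum_B\widehat w_B^2\le\frac1n+\sum_Bw_B^2\le HN^{-8}.
$$
Each of the $2N^8$ counts $W$ that define $\mathcal E_z$ is binomial with mean at least $c_fn/(4N^8)\ge16N$. Markov's inequality gives
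$$
P(W\le2N)\le\mathrm e^{2N}E\mathrm e^{-W}\le\exp\{2N-16N(1-\mathrm e^{-1})\}\le\mathrm e^{-8N}\le N^{-16},
$$
so $P(\mathcal E_z^c)\le2N^{-8}$.

The right side of (5) is thus at most $(36H^6+16H^3+2)N^{-6}\le49H^6N^{-6}$, and $\|\widehat\psi_{Az}-\psi_{Az}\|_2\le8H^3N^{-3}$. Finally, $N\ge\frac12(c_fn/64)^{1/9}$ gives $N^{-3}\le32(c_fn)^{-1/3}\le4Hn^{-1/3}$. ∎

### A.4 Supporting length bounds

The next two statements are the upper and lower halves of Theorem 1. They are proved in Appendix D.

**Theorem 2 (Length of a score interval).** *Fix $n\ge1$. Suppose measurable estimators satisfy $\|\widehat T_A-T_A\|_2\le\Gamma n^{-1/3}$ for both responses and all $P\in\mathcal M_n$. Then their score interval $I_n$ belongs to $\mathcal H_n$, and for all $P\in\mathcal M_n$,*
$$
E_P\,\lambda(I_n)\le\min\Big\{2,\ \frac{6\Gamma}{\sqrt\alpha}\,\frac{n^{-1/3}}{\mu(P)}\Big\}.
$$

**Theorem 3 (Length of any honest set).** *Let $n\ge256$ and $0<a\le1/4$. Every honest set $C_n$, connected or not, satisfies*
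$$
\sup_{P\in\mathcal M_n(a)}E_P\,\lambda(C_n)\ge\frac{(1-\alpha)^2}{75}\min\{1,n^{-1/3}/a\}.
$$

## B A lower family with one-sided noncompliance

Fix $n\ge256$ and $0<a\le1/4$, and set
$$
b=\max\{a,n^{-1/3}\}\le\tfrac14,\qquad K=\lceil n^{4/3}\rceil,\qquad c=\tfrac15\sqrt{1-\alpha},\qquad h=cK^{-1/8}.
$$
For signs $\sigma\in\{-1,1\}^K$, let $u(x)=u_\sigma(x)=h\sigma_k\sin(\pi Kx)$ on $[(k-1)/K,k/K]$. For $\tau\in[-1,1]$, define
$$
y_1=\frac12-\frac{\tau u}{2(1+u)},\qquad y_0=\frac12-\frac{\tau u}{2(1-u)},\qquad \Delta=y_1-y_0=\frac{\tau u^2}{1-u^2}.
$$

**Algorithm 2 (The laws $P_{\sigma,\tau}$).** Let $S$ be a fair coin, and generate both populations in the same way.

1. Draw $X$ uniformly on $[0,1]$ and, independently, $C\sim\mathrm{Bernoulli}(b)$. Set $D(z)=zC$.
2. Given $(X,C)$, draw independent Bernoulli outcomes $Y(1)$ and $Y(0)$, with means $y_1(X)$ and $y_1(X)-C\Delta(X)/b$ respectively.
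3. In the source, draw $Z$ with propensity $e=(1+u)/2$, independently of the potential variables given $X$. Observe $D=D(Z)$ and $Y=Y(D)$.

The center $P_\star$ is the same construction with $u\equiv0$.

**Lemma 4 (Membership, separation and proximity).** *The laws $P_{\sigma,\tau}$ and $P_\star$ belong to $\mathcal M_n(a)$. There is a number $r$, independent of $\sigma$ and $\tau$, with*
$$
\theta(P_{\sigma,\tau})=\tau r,\qquad r\ge\frac{c^2}3\min\{1,n^{-1/3}/a\}.
$$
*For every $\tau\in[-1,1]$ and every event $\mathcal A$ determined by the two samples,*
$$
P_\star(\mathcal A)\ge2^{-K}\sum_\sigma P_{\sigma,\tau}(\mathcal A)-c^2. \tag{6}
$$

*Proof.* **1. Membership.** We have $|u|\le h\le1/5$ and $h^2\le c^2n^{-1/3}\le b/25$. Hence $|y_z-\frac12|\le\frac18$, $|\Delta|/b\le\frac1{24}$ and $e\in[\frac25,\frac35]$. All the probabilities in Algorithm 2 are therefore valid.

Given $X$ and $Z=1$, receipt equals $C$ and the outcome has mean $y_1$ for either value of $C$. Given $X$ and $Z=0$, receipt is zero and the outcome has mean $y_1-\Delta=y_0$. Thus
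$$
m_{Yz}=y_z,\qquad m_{Dz}=bz,\qquad D\mid(X,Z,Y)\sim\mathrm{Bernoulli}(bZ). \tag{7}
$$

The function $u$ vanishes at the points $k/K$, so it is Lipschitz on $[0,1]$ with constant $\pi hK$. Consequently,
$$
|u(x)-u(x')|\le\pi h\min\{1,K|x-x'|\}\le\pi c\,|x-x'|^{1/8}.
$$
On $|u|\le1/5$, each of $e,y_0,y_1$ is a $1$-Lipschitz function of $u$, so its seminorm is at most $\pi c<1<L$. With $f_S=f_T=1$, this verifies Assumption 2. The other assumptions hold by construction, and $\mu=b\in[a,1/4]$. The argument includes the case $u\equiv0$.

**2. Separation.** Among compliers, the mean effect given $X$ is $\Delta(X)/b$. Hence $\theta=\tau r$, where
$$
r=\frac1b\int\frac{u^2}{1-u^2}\ge\frac{h^2}{2b}\ge\frac{c^2n^{-1/3}}{3b}.
$$
The last step uses $K\le2n^{4/3}$. The function $u^2$ does not depend on $\sigma$, and $n^{-1/3}/b=\min\{1,n^{-1/3}/a\}$.

**3. Proximity.** The target law is the same throughout the family. By (7), so is the law of $D$ given $(X,Z,Y)$. With $\zeta=2Z-1$ and $\eta=2Y-1$, the likelihood ratio of one source record relative to $P_\star$ is therefore
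$$
\ell_\sigma=(1+\zeta u)\Big(1-\frac{\eta\tau u}{1+\zeta u}\Big)=1+u_\sigma(X)(\zeta-\tau\eta).
$$
Under $P_\star$, the variables $X,\zeta,\eta$ are independent and the signs are fair. So
$$
E_\star\ell_\sigma\ell_{\sigma'}=1+(1+\tau^2)\int u_\sigma u_{\sigma'}=1+\frac{(1+\tau^2)h^2}{2K}\sum_{k=1}^K\sigma_k\sigma'_k\ \ge0 .
$$
Let $\Lambda$ be the average over $\sigma$ of the likelihood ratios of the whole sample. Using $1+x\le\mathrm e^x$ and $\cosh x\le\mathrm e^{x^2/2}$,
$$
E_\star\Lambda^2=4^{-K}\sum_{\sigma,\sigma'}(E_\star\ell_\sigma\ell_{\sigma'})^n\le\cosh^K\!\Big(\frac{nh^2}K\Big)\le\exp\Big(\frac{n^2h^4}{2K}\Big)\le\mathrm e^{c^4/2}\le1+c^4 .
$$
Since $E_\star\Lambda=1$, Cauchy–Schwarz gives $E_\star|\Lambda-1|\le c^2$, which implies (6). ∎

## C The cubic interval

This appendix is needed only for the choice of the cubic interval in Theorem 1. It follows the plan of the proof of CausalSmith [2026, Lemma 3], but treats the three correction orders together.

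We first recall the estimator, for $n\ge256$. Let
$$
F=(F_0,\dots,F_6)=(f_T,\,q_0,\,q_1,\,q_0m_{Y0},\,q_1m_{Y1},\,q_0m_{D0},\,q_1m_{D1}).
$$
These are covariate densities weighted by marks in $[0,1]$. The mark is $1$ in the target, and the source marks are $1-Z$, $Z$, $(1-Z)Y$, $ZY$, $(1-Z)D$ and $ZD$. Then $T_A=\int\Phi_A(F)$, where
$$
\Phi_Y(v)=v_0(v_4/v_2-v_3/v_1),\qquad \Phi_D(v)=v_0(v_6/v_2-v_5/v_1).
$$
The vector $F$ takes values in $\mathcal R=[c_f,C_f]\times[c_f/4,3C_f/4]^2\times[0,3C_f/4]^4$.

Cut each sample at the indices $\lfloor jn/4\rfloor$ into blocks $0,1,2,3$. Block $0$ has size $\nu=\lfloor n/4\rfloor$, and the others are no smaller. Let $\widehat F^{(j)}_K$ be the vector of marked histograms from block $j$ on $K$ equal cells, normalized to be unbiased for the cell averages of $F$. Let $K_1,K_2,K_3$ be the largest powers of two not exceeding $\nu^{4/5},\nu^{4/3},\nu$ respectively. The pilot $\widehat F$ is $\widehat F^{(0)}_{K_1}$ clipped coordinatewise to $\mathcal R$. The cubic estimator is
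$$
\widetilde T_A=\sum_{s=0}^3\frac1{s!}\sum_{i_1,\dots,i_s=0}^6\int\partial_{i_1\cdots i_s}\Phi_A(\widehat F)\prod_{j=1}^s\big(\widehat F^{(j)}_{K_s,i_j}-\widehat F_{i_j}\big). \tag{8}
$$

Put $G=3(1+C_f)L$ and $M=48(1+C_f)^2(4/c_f)^5$. By (1), $[F_i]\le G$. Differentiating the two monomials in $\Phi_A$ shows that $M$ bounds all its partial derivatives of order at most four on $\mathcal R$.

The original constant $C_{\rm mse}$ is defined as a sum of positive terms depending only on $(c_f,C_f,L)$. One of them is $3(M/24)^2\,7^8\,2^8G^8\,5^{4/5}$. All we need from this definition is the consequence
$$
\sqrt{C_{\rm mse}}\ge2M(7G)^4. \tag{9}
$$

**Lemma 5 (Cubic mean-square bound).** *For $n\ge256$, $P\in\mathcal M_n$ and $A\in\{Y,D\}$,*
$$
\|\widetilde T_A-T_A\|_2\le2M(7G)^4n^{-1/3}.
$$

*Proof.* **1. Pilot.** Put $\delta=F-\widehat F$, so that $|\delta_i|\le C_f$. A marked count in a pilot cell is a sum of independent $[0,1]$ variables with total mean at most $\xi=C_f\nu/K_1\ge1$. Its centered version $\Sigma$ satisfies $E\mathrm e^{t\Sigma}\le\exp\{\xi(\mathrm e^t-1-t)\}\le\mathrm e^{\xi t^2}$ for $|t|\le1$. Taking $t=\pm\xi^{-1/2}$ and using $x^8\le8!\cosh x$ gives $\|\Sigma\|_8\le5\sqrt\xi$. Clipping cannot increase the error, and $G\ge6\sqrt{C_f}$. Hence, for every $x$,
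$$
\|\delta_i(x)\|_8\le GK_1^{-1/8}+5\sqrt{C_fK_1/\nu}\le2G\nu^{-1/10}. \tag{10}
$$

**2. Remainder.** Replace each factor in the product in (8) by $\delta_{i_j}$. By Taylor's theorem on $\mathcal R$, the result differs from $T_A$ by at most $\frac M{24}\int(\sum_i|\delta_i|)^4$. By (10), this has $L^2$ norm at most $\frac23M(7G)^4\nu^{-2/5}$.

It remains to bound the cost of this replacement in one integral of (8). Fix $s\in\{1,2,3\}$ and $i_1,\dots,i_s$, and let $\Pi$ average over the $K_s$ cells. The pilot and the derivative weight are constant on these cells, since $K_1$ divides $K_s$. Given block $0$, the $s$ factors are independent, with means $\Pi\delta_{i_j}$.

**3. Variance.** The conditional covariance of a factor at $x$ and $y$ is bounded in absolute value by
$$
\gamma(x,y)=C_f^2\big(1+K_s1\{x,y\text{ share a cell}\}\big)/\nu .
$$
That of the product is therefore bounded by $(C_f^2+\gamma)^s-C_f^{2s}\le s\gamma(C_f^2+\gamma)^{s-1}$. Since $\iint\gamma=2C_f^2/\nu$ and $G\ge3C_f$, the integral has conditional variance at most
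$$
2sM^2C_f^{2s}(2+K_s/\nu)^{s-1}/\nu\le M^2G^{2s}\nu^{-2/3}.
$$

**4. Projection.** Expand $\prod_j\delta_{i_j}-\prod_j\Pi\delta_{i_j}$ using $\delta_i=\Pi\delta_i+\varepsilon_i$, where $\varepsilon_i=F_i-\Pi F_i$ and $|\varepsilon_i|\le GK_s^{-1/8}$. Terms with exactly one $\varepsilon$ integrate to zero on every cell. By (10), the weighted integral of this difference has $L^2$ norm at most
$$
0,\qquad MG^2K_2^{-1/4},\qquad MG^3\big(6\nu^{-1/10}K_3^{-1/4}+K_3^{-3/8}\big)
$$
for $s=1,2,3$ respectively. Each is at most $9MG^s\nu^{-1/3}$.

There are $7^s$ integrals of order $s$, and $7G>42$. Therefore
$$
\|\widetilde T_A-T_A\|_2\le M\Big\{\frac23(7G)^4+10\sum_{s=1}^3\frac{(7G)^s}{s!}\Big\}\nu^{-1/3}\le M(7G)^4\nu^{-1/3}.
$$
The claim follows from $\nu\ge n/8$. ∎

## D Proofs of the theorems

*Proof of Theorem 2.* Put $\epsilon=\Gamma n^{-1/3}$ and $\rho=2\epsilon/\sqrt\alpha$. The acceptance set in Definition 3 is an interval with measurable graph. It is empty exactly on the measurable event $\{|\widehat T_Y|>|\widehat T_D|+\rho\}$, so $I_n$ also has a measurable graph.

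By Lemma 1, $T_Y-\theta T_D=0$. Since $|\theta|\le1$, we have $\|\widehat T_Y-\theta\widehat T_D\|_2\le2\epsilon$. Markov's inequality gives $P(\theta\notin I_n)\le4\epsilon^2/\rho^2=\alpha$.

If $t$ and $t'$ are both accepted, then $|t-t'||\widehat T_D|\le2\rho$ and $|t-t'|\le2$. It follows that
$$
\mu\,\lambda(I_n)\le2\rho+2|\widehat T_D-\mu|,
$$
which also holds when $I_n=\{0\}$. Taking expectations gives $\mu E\lambda(I_n)\le2\rho+2\epsilon\le6\epsilon/\sqrt\alpha$. The bound $\lambda(I_n)\le2$ always holds. ∎

*Proof of Theorem 3.* Take $r$ from Lemma 4. For $t\in[-r,r]$, every law $P_{\sigma,t/r}$ lies in the model and has effect $t$. Honesty and (6) give
$$
P_\star(t\in C_n)\ge1-\alpha-c^2\ge(1-\alpha)/2 .
$$
By Tonelli's theorem,
$$
E_\star\lambda(C_n)\ge\int_{-r}^rP_\star(t\in C_n)\,dt\ge(1-\alpha)r\ge\frac{(1-\alpha)^2}{75}\min\{1,n^{-1/3}/a\}.
$$
Since $P_\star\in\mathcal M_n(a)$, the claim follows. ∎

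*Proof of Theorem 1.* For the stratified interval, Lemma 3 verifies the hypothesis of Theorem 2 for all $n\ge1$. For the cubic interval, Lemma 5 and (9) verify it for $n\ge256$, and for smaller $n$ the interval is $\Theta$ and always covers.

Theorem 2 now gives honesty and the law-specific bound with $C_0=6\Gamma/\sqrt\alpha$, which exceeds $2$ for both choices of $\Gamma$. Since $\mu(P)\ge a$ on $\mathcal M_n(a)$, the upper bound on $\mathcal L_n(a)$ follows. Theorem 3 gives the lower bound with $c_0=(1-\alpha)^2/75<C_0$. ∎
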